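\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\val}{Val}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gap}{\textnormal{\textsc{Gap-Envy}}}
\newcommand{\subexp}{\mathrm{NP}\nsubseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^{\delta}})}

\title{\bf On the Complexity of Making Almost All Agents Envy-Free\\ in House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ agents must receive one house, and that some assignment leaves only $k$ agents envious. A simple polynomial-time algorithm then makes $\lfloor n/(k+1)\rfloor$ agents envy-free. We prove that for $k=n^{\alpha}$, with any constant $\alpha\in(0,1)$, this guarantee cannot be improved by any polynomial factor unless NP has randomized subexponential-time algorithms. The hard instances have strict preferences and quasi-polynomially many houses. Under the same assumption, it follows that the minimum number of envious agents cannot be approximated within $n^{1-\gamma}$ for any constant $\gamma>0$. With polynomially many houses, and assuming only $\mathrm{NP}\nsubseteq\mathrm{BPP}$, we show that it is hard to make more than $n^{\gamma}$ agents envy-free even when a $1-o(1)$ fraction can be. For binary utilities, in contrast, we give an $O(\sqrt n)$-approximation for the number of envious agents.
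\end{abstract}

\section{Introduction}

In \emph{house allocation} \citep{HZ79}, each of $n$ agents is to be given a different house from a stock of $m\ge n$ houses. An agent is \emph{envy-free} if she likes her house at least as much as every house given to someone else. When $m>n$, envy can be avoided by leaving contested houses empty, and \citet{GSV19} showed how to find, in polynomial time, an assignment in which all agents are envy-free whenever there is one. However, a handful of agents may be enough to rule out such an assignment. One would therefore like a robust version of their algorithm: if almost all agents can be made envy-free, can we efficiently make most of them envy-free?

Earlier work does not answer this question. \citet{KMS21} reduced \textsc{Maximum Balanced Biclique} to the problem of maximizing the number of envy-free agents. They obtained a hardness factor of $n^{\gamma}$ for some $\gamma>0$ if NP has no randomized subexponential-time algorithms, and of $n^{1-\gamma}$ for every $\gamma>0$ under the Small Set Expansion Hypothesis. This approach does not reach the nearly envy-free case, since a biclique that contains almost all vertices is easy to approximate: it suffices to delete a maximum matching of non-edges. Kamiyama et al.\ also proved that the exact problem is NP-hard for binary utilities. \citet{MMS24} established NP-hardness in further restricted cases, as well as W[1]-hardness with respect to the number of envious agents. \citet{HKR24} combined this objective with welfare requirements, and \citet{HRS25} gave algorithms for restricted versions of it.

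We show that the algorithm of Gan et al.\ has no robust version, and we determine the exponent of what can be achieved instead. If some assignment has $k$ envious agents, then one of any $k+1$ disjoint groups of agents contains none of them. By trying each group, we can make $\lfloor n/(k+1)\rfloor$ agents envy-free. Our main result is that this pigeonhole argument is essentially optimal at every polynomial scale of $k$. Consider the task of distinguishing instances where all but $n^{\alpha}$ agents can be envy-free from instances where at most $n^{\beta}$ can be. It takes polynomial time if $\alpha+\beta<1$. We prove that it is intractable if $\alpha+\beta>1$, under the subexponential-time assumption above, even for strict preferences and quasi-polynomially many houses.

Under this assumption, then, even when all but $n^{0.01}$ agents can be envy-free, no efficient algorithm is guaranteed to make one percent of the agents envy-free. In particular, the minimum number of envious agents is hard to approximate within $n^{1-\gamma}$, which is tight. We also treat one end of the range with polynomially many houses, assuming only $\mathrm{NP}\nsubseteq\mathrm{BPP}$. This gives the $n^{1-\gamma}$ hardness of Kamiyama et al.\ without the Small Set Expansion Hypothesis, and on instances where a $1-o(1)$ fraction of the agents can be envy-free. Finally, we prove that binary utilities behave differently: the number of envious agents has an $O(\sqrt n)$-approximation, and the distinguishing task is easy whenever $\alpha+\beta/2<1$.

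In our reduction, the identities of the envious agents encode a proof of satisfiability, and each agent's house certifies that this proof passes a test. The obstacle is that an assignment which sacrifices almost all agents can encode far more information than the honest proof contains. We overcome it with a technique from the derandomization of Arthur--Merlin games, due to \citet{MV05} and \citet{GST03}.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\log$ denotes the logarithm to base $2$. An instance consists of a set $A$ of $n$ agents, a set $H$ of $m\ge n$ houses, and explicitly listed utilities $u_a(h)\ge0$. Preferences are \emph{strict} if no agent has the same utility for two houses, and utilities are \emph{binary} if they all lie in $\{0,1\}$. An \emph{assignment} is an injective map $\phi\colon A\to H$. Agent $a$ is \emph{envious} if $u_a(\phi(b))>u_a(\phi(a))$ for some agent $b$, and \emph{envy-free} otherwise. The number of envy-free agents is denoted by $\val(\phi)$.

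For constants $\alpha,\beta\in(0,1)$, the problem $\gap(\alpha,\beta)$ asks us to distinguish the following two cases, where $n$ is large enough for them to be exclusive:
\begin{itemize}
\item YES: some assignment has at most $n^{\alpha}$ envious agents.
\item NO: every assignment has at most $n^{\beta}$ envy-free agents.
\end{itemize}

Our reductions pass through an intermediate object. A \emph{test} over a nonempty finite universe $U$ is a family $\cT$ of subsets of $U$, which we call its \emph{certificates}. A set $S\subseteq U$ \emph{passes} $\cT$ if $T\subseteq S$ for some $T\in\cT$. A \emph{test system} is a probability distribution over tests. It is
\begin{itemize}
\item \emph{$s$-complete} if some set of size at most $s$ passes every test in its support;
\item \emph{$(K,\sigma)$-sound} if every set of size at most $K$ passes a random test with probability at most $\sigma$.
\end{itemize}
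A test is just a monotone DNF formula, so this is a gap version of depth-three \textsc{Minimum Monotone Satisfying Assignment} \citep{ABMP01,DS04,CMV23}, in the form used by \citet{Hir22}.

We use the PCP theorem \citep{AS98,ALMSS98} as follows. There is a constant $\rho>0$ such that every language in NP reduces in polynomial time to distinguishing satisfiable 3-CNF formulas from those in which every truth assignment violates at least a $\rho$ fraction of the clauses. We call the latter formulas \emph{far from satisfiable}. The \emph{size} of a formula is its total number of variables and clauses.

\section{General Utilities}

We start with the guarantee that we will show to be optimal.

\begin{proposition}\label{prop:groups}
There is a polynomial-time algorithm that, given an instance in which some assignment has at most $k$ envious agents, finds an assignment $\phi$ with $\val(\phi)\ge\lfloor n/(k+1)\rfloor$.
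\end{proposition}

\begin{proof}
For any $B\subseteq A$, we can find an assignment in which all of $B$ is envy-free, if one exists: set all utilities of the agents outside $B$ to zero and run the algorithm of \citet{GSV19}. For every $j\in[n]$, form $j$ disjoint groups of $\lfloor n/j\rfloor$ agents and apply this procedure to each group. Return the best assignment found. We may assume that $k<n$. For $j=k+1$, one group contains no envious agent of the promised assignment, and the procedure succeeds on that group.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1)$ be constants.
\begin{enumerate}
\item If $\alpha+\beta<1$, then $\gap(\alpha,\beta)$ can be solved in polynomial time.
\item If $\alpha+\beta>1$ and $\subexp$, then $\gap(\alpha,\beta)$ has no randomized polynomial-time algorithm. This holds even when preferences are strict and $m\le 2^{(\log n)^3}$.
\end{enumerate}
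\end{theorem}

Taking $\beta$ slightly above $1-\alpha$ shows that, under the assumption of the second part, Proposition~\ref{prop:groups} cannot be improved by a polynomial factor for $k=n^{\alpha}$. The theorem also settles the exponent for minimizing the number of envious agents. A ratio of $n$ is achieved by returning an envy-free assignment if there is one and an arbitrary assignment otherwise. On the other hand, an $n^{1-\gamma}$-approximation would leave only $o(n)$ agents envious on YES instances of $\gap(\gamma/2,1-\gamma/4)$, and so would solve that problem.

\begin{corollary}
If $\subexp$, then for every constant $\gamma\in(0,1)$, no polynomial-time algorithm approximates the minimum number of envious agents within a factor of $n^{1-\gamma}$, even for strict preferences.
\end{corollary}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first converts a test system into a house allocation instance.

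\begin{lemma}[From tests to houses]\label{lem:houses}
Consider a test system over $U$ in which each test has at most $Q$ certificates. Let $n\ge2$ be an integer, let $P\ge1$ be a power of two, and put $\lambda:=\lceil\log(n(|U|+1))\rceil$. From $n$ independently sampled tests, one can construct, in randomized time polynomial in $n,|U|,Q$ and $\log P$, an instance with $n$ agents, at most $n(Q+1)$ houses and strict preferences, such that:
\begin{enumerate}
\item If the system is $s$-complete, then with probability at least $3/4$, some assignment has at most $4sn/P$ envious agents.
\item If the system is $(2\lambda P,\frac1{2n})$-sound, then with probability at least $3/4$, every assignment has at most $6\lambda^2P$ envy-free agents.
\end{enumerate}
\end{lemma}

The product of the two bounds is $24\lambda^2sn$. To approach the line $\alpha+\beta=1$, we therefore need $s\le n^{\varepsilon}$, together with soundness against sets of size more than $n^{1-\alpha}$. In other words, the dishonest set may exceed the honest one by an arbitrary polynomial. Repeating the tests of an ordinary PCP does not achieve this, since a set that large can contain a separate certificate for each constraint. The second lemma supplies what we need.

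\begin{lemma}[From formulas to tests]\label{lem:tests}
Fix $\varepsilon\in(0,1)$ and an integer $D\ge2$. Let $\Phi$ be a 3-CNF formula of sufficiently large size $N$, and put
\[
d:=\lceil N^{1/D}\rceil,\qquad G:=\lceil D/\varepsilon\rceil,\qquad n:=2^{Gd^2}.
\]
There is a test system with the following properties:
\begin{enumerate}
\item If $\Phi$ is satisfiable, the system is $n^{\varepsilon}$-complete.
\item If $\Phi$ is far from satisfiable, the system is $(n,\frac1{2n})$-sound.
\item In time $2^{O(d^5)}$, one can list the universe, sample a test and list its certificates.
\end{enumerate}
\end{lemma}

We first deduce the theorem from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha+\beta<1$, then $\lfloor n/(n^{\alpha}+1)\rfloor>n^{\beta}$ for all large $n$, so Proposition~\ref{prop:groups} separates the two cases. When $n$ is bounded by a constant, we can try all assignments.

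Now let $\alpha+\beta>1$ and put $\varepsilon:=(\alpha+\beta-1)/2$, so that $1-\alpha+\varepsilon=\beta-\varepsilon$. Fix $D$. Given a formula $\Phi$ of large size $N$, take the test system and the number $n$ from Lemma~\ref{lem:tests}. Apply Lemma~\ref{lem:houses} with a power of two $P$ satisfying
\[
4n^{1-\alpha+\varepsilon}\le P\le 16n^{1-\alpha+\varepsilon}.
\]
Since $\log n=Gd^2$, the instance has $2^{O(d^5)}\le2^{(\log n)^3}$ houses, and $\lambda$ is polylogarithmic in $n$. Hence, for large $N$,
\[
\frac{4n^{\varepsilon}\cdot n}{P}\le n^{\alpha}
\qquad\text{and}\qquad
2\lambda P\le 6\lambda^2P\le 96\lambda^2n^{\beta-\varepsilon}\le n^{\beta}\le n.
\]
Thus, with probability at least $3/4$, a satisfiable formula yields a YES instance, and a formula that is far from satisfiable yields a NO instance.

Suppose that $\gap(\alpha,\beta)$ has a randomized polynomial-time algorithm on such instances. After reducing its error probability to $1/100$, we can distinguish the two kinds of formulas with probability at least $2/3$ in time $2^{O(N^{5/D})}$. The PCP reduction increases the input size only polynomially, and $D$ can be any constant. Every language in NP would therefore lie in $\mathrm{BPTIME}(2^{N^{\delta}})$ for every $\delta>0$.
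\end{proof}

We now prove the lemmas. In the first, all agents break ties according to one common order of the houses. This device comes from \citet{KMS21}. It forces a triangular pattern on the envy-free agents, similar to a semi-induced matching \citep{CLN13} or a semi-ladder \citep{Man26}. The random sets below play the same role as in randomized graph products \citep{BS92}.

\begin{proof}[Proof of Lemma~\ref{lem:houses}]
Each agent $a$ receives a random test $\cT_a$ and a random set $W_a\subseteq U$ that includes each element with probability $1/P$. All of these choices are independent. Create a house $(a,T)$ for every agent $a$ and every $T\in\cT_a$, and add $n$ spare houses. Say that agent $b$ is \emph{interested} in the house $(a,T)$ if
\[
a=b\qquad\text{or}\qquad T\cap W_b\ne\emptyset.
\]
Nobody is interested in a spare house. Number the houses $h_1,\dots,h_m$ arbitrarily, and define
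\[
u_b(h_j):=\begin{cases}m+j&\text{if $b$ is interested in $h_j$;}\\ j&\text{otherwise.}\end{cases}
\]
These preferences are strict, and the bounds on the running time and the number of houses are immediate. We verify the two properties in turn.

\begin{enumerate}
\item Let $S^*$ have size at most $s$ and pass every test. Give each agent $a$ a house $(a,T_a)$ with $T_a\subseteq S^*$. If $W_b\cap S^*=\emptyset$, then the only assigned house in which $b$ is interested is her own, so she is envy-free. The expected number of agents $b$ with $W_b\cap S^*\neq\emptyset$ is at most $sn/P$, and the property follows from Markov's inequality.

\item Put $K:=2\lambda P$ and consider two events.
\begin{description}
\item[(E1)] There are no sets $S\subseteq U$ and $B\subseteq A$ with $|S|=|B|=K$ such that $W_b\cap S=\emptyset$ for all $b\in B$.
\item[(E2)] Every $S\subseteq U$ with $|S|\le K$ passes the tests of fewer than $2\lambda K$ agents.
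\end{description}
By a union bound, (E1) fails with probability at most
\[
(n|U|)^K(1-1/P)^{K^2}\le 2^{\lambda K}e^{-2\lambda K}\le2^{-\lambda K}.
\]
By soundness and another union bound, (E2) fails with probability at most
\[
(|U|+1)^K\, n^{2\lambda K}\Big(\frac1{2n}\Big)^{2\lambda K}\le2^{-\lambda K}.
\]
Since $\lambda\ge2$ and $K\ge4$, both events hold with probability at least $3/4$. Assume that they do, and let $\phi$ be any assignment.

If two agents each hold a house in which they are not interested, then the one whose house has the smaller number envies the other. So at most one envy-free agent holds such a house. List the other envy-free agents as $b_1,\dots,b_r$, in decreasing order of the numbers of their houses, and write $\phi(b_i)=(a_i,T_i)$. For $i<j$, agent $b_j$ is not interested in $\phi(b_i)$, since otherwise she would prefer it to her own house. Therefore
\begin{equation}\label{eq:triangle}
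T_i\cap W_{b_j}=\emptyset\qquad\text{whenever } i<j.
\end{equation}

Suppose that $r>K$, and let $S:=T_1\cup\dots\cup T_{r-K}$. By \eqref{eq:triangle}, $S$ is disjoint from $W_b$ for each of the last $K$ agents $b$ in the list. Hence $|S|<K$ by (E1). Each index $i\le r-K$ falls into one of two cases.
\begin{itemize}
\item \emph{Case I: $a_i=b_i$.} Then $S$ passes the test of $b_i$. By (E2), there are fewer than $2\lambda K$ such indices.
\item \emph{Case II: $a_i\ne b_i$.} As $b_i$ is interested in her house, $T_i$ contains an element of $W_{b_i}$. By \eqref{eq:triangle}, this element belongs to none of $T_1,\dots,T_{i-1}$. Each such index thus contributes a new element to $S$, so there are fewer than $K$ of them.
\end{itemize}
Whether or not $r>K$, we conclude that
\[
\val(\phi)\le r+1\le 2K+2\lambda K\le3\lambda K=6\lambda^2P.
\]
\end{enumerate}
This establishes both properties.
\end{proof}

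For the second lemma, we represent a truth assignment by the restrictions of its low-degree extension to axis-parallel lines. \citet{MV05} showed that if these restrictions lie in a small set, then the extension can be recovered from its values on a small grid. \citet{GST03} observed that a random grid makes the recovery unambiguous for all possible grid values simultaneously. We include the argument for our parameters.

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $\F$ be the field with $q:=2^{d^2}$ elements, so that $n=q^G$. Fix $I\subseteq\F$ with $|I|=d$, and identify the variables of $\Phi$ with distinct points of $I^D$. A \emph{line} is a subset of $\F^D$ obtained by fixing all coordinates but one. The universe $U$ consists of all pairs $(\ell,g)$, where $\ell$ is a line and $g$ is a univariate polynomial over $\F$ of degree less than $d$. We regard $g$ as a function on $\ell$ by evaluating it at the free coordinate.

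A \emph{labeling} of a set $\cL$ of lines is a set $\{(\ell,g_\ell):\ell\in\cL\}\subseteq U$ such that the polynomials of any two intersecting lines agree at the common point. A labeling thus gives a value to each point on a line of $\cL$.

Put
\[
R:=8G,\qquad M:=\left\lceil\frac{R^D\ln q+\ln(4n)}{\rho}\right\rceil.
\]
To sample a test, draw $R$ elements of $\F$ and $M$ clauses of $\Phi$, all uniformly and independently. Let $Z$ be the set of drawn field elements. For a variable $y=(y_1,\dots,y_D)$, let $\cL(y)$ consist of the lines
\begin{equation}\label{eq:lines}
\{(y_1,\dots,y_{i-1})\}\times\F\times\{w\},\qquad i\in[D],\quad w\in Z^{D-i}.
\end{equation}
The lines with $i=1$ cover the grid $Z^D$, and the line with $i=D$ contains $y$. Let $\cL$ be the union of the sets $\cL(y)$ over all variables $y$ in the drawn clauses. The certificates of the test are the labelings of $\cL$ whose values at these variables lie in $\{0,1\}$ and satisfy all $M$ drawn clauses.

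We now check the three properties.
\begin{enumerate}
\item Take a satisfying truth assignment and extend it by zeros to $I^D$. Interpolation gives a polynomial $f\colon\F^D\to\F$ that agrees with it and has degree less than $d$ in each coordinate. The set $S^*:=\{(\ell,f|_\ell):\ell\text{ is a line}\}$ contains a certificate of every test. Its size is $Dq^{D-1}\le q^D\le n^{\varepsilon}$.

\item Fix $S\subseteq U$ with $|S|\le n$. Call $Z$ \emph{separating} if, whenever $(\ell,g)$ and $(\ell,g')$ are distinct elements of $S$ on the same line, $g$ and $g'$ differ somewhere on $Z$. Distinct polynomials of degree less than $d$ agree at fewer than $d\le\sqrt q$ points. Hence $Z$ fails to be separating with probability at most
\[
n^2(d/q)^R\le n^2q^{-4G}=n^{-2}\le\frac1{4n}.
\]
Fix a separating $Z$. For a variable $y$ and a function $c\colon Z^D\to\F$, define a \emph{$c$-opening of $y$} to be a labeling of $\cL(y)$ that is contained in $S$ and agrees with $c$ on $Z^D$.

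\begin{claim}\label{claim:open}
Any two $c$-openings of $y$ have the same value at $y$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:open}]
Let $Y_i:=\{(y_1,\dots,y_i)\}\times Z^{D-i}$. We show by induction that the two openings agree on $Y_i$ for $i=0,\dots,D$. On $Y_0=Z^D$, both equal $c$. Suppose that they agree on $Y_{i-1}$, and consider a line in \eqref{eq:lines} with index $i$. Its points whose $i$th coordinate lies in $Z$ belong to $Y_{i-1}$. The two polynomials on this line therefore agree on $Z$, and they are equal because $Z$ is separating. These lines cover $Y_i$, so the openings agree on $Y_i$. Finally, $Y_D=\{y\}$.
\end{proof}

Define a truth assignment $x^c$ by setting $x^c(y)=1$ exactly when some $c$-opening of $y$ has value $1$ at $y$. It depends on $S$, $Z$ and $c$, but not on the drawn clauses.

Suppose that $S$ contains a certificate $T$, and let $c$ give the values of $T$ on $Z^D$. For each variable $y$ in a drawn clause, $T$ restricts to a $c$-opening of $y$. Its value at $y$ is $0$ or $1$, and by the claim this value equals $x^c(y)$. Thus $x^c$ satisfies all drawn clauses. There are at most $q^{R^D}$ functions $c$, and $\Phi$ is far from satisfiable. So the probability that some $x^c$ satisfies all drawn clauses is at most
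\[
q^{R^D}(1-\rho)^M\le\frac1{4n}.
\]
Altogether, $S$ passes with probability at most $\frac1{2n}$.

\item We have $|U|=Dq^{D-1}q^d=2^{O(d^3)}$. Since $D$ and $R$ are constants, $M=O(d^2)$ and $|\cL|\le3MDR^{D-1}=O(d^2)$. We can therefore enumerate and check all $q^{d|\cL|}=2^{O(d^5)}$ ways of choosing polynomials for the lines of $\cL$. The field can be constructed by exhaustive search within the same time bound.
\end{enumerate}
The lemma follows.
\end{proof}

\section{Polynomially Many Houses}

The instances above have quasi-polynomially many houses. In this section, we show that one end of the trade-off is already hard with polynomially many houses, and under a weaker assumption.

\begin{theorem}\label{thm:poly}
Assume that $\mathrm{NP}\nsubseteq\mathrm{BPP}$. For every constant $\gamma\in(0,1)$, there is a constant $C$ such that no randomized polynomial-time algorithm distinguishes the following cases, even when preferences are strict and $m\le n^C$:
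\begin{itemize}
\item some assignment has at most $n/2^{(\log n)^{1-\gamma}}$ envious agents;
\item every assignment has at most $n^{\gamma}$ envy-free agents.
\end{itemize}
\end{theorem}

We use the following result of \citet{DFKRS11}; see also \citet[Theorem~1.5]{DHK15}. For every constant $\eta\in(0,1)$, satisfiability of formulas of size $N$ has a PCP verifier with perfect completeness and soundness error $\theta:=2^{-(\log N)^{1-\eta}}$. The verifier uses $O(\log N)$ random bits and makes a constant number $t$ of nonadaptive queries to a proof over an alphabet $\Sigma$ of size $\theta^{-O(1)}$. We turn it into a test system by a standard argument with lists of symbols, as in \citet{DS04}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take the verifier with $\eta=\gamma/2$, and let $N$ be large. Let $\Omega$ be its set of random strings, and let $i(\omega,j)$ be the $j$th position queried on the string $\omega$. Put
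\[
s:=t|\Omega|,\qquad g:=\theta^{-1/(4t)},\qquad n:=(Ns)^{\lceil2/\gamma\rceil},\qquad M:=\left\lceil\frac{2\log(2n)}{\log g}\right\rceil.
\]
Note that $g\le N\le n$ and $\log n=\Theta(\log N)$.

Let $U:=\Omega\times[t]\times\Sigma$. For each position $i$ that the verifier may query and each $\sigma\in\Sigma$, let
\[
E(i,\sigma):=\{(\omega,j,\sigma): i(\omega,j)=i\}.
\]
Each accepting assignment $x$ of symbols to the positions queried on $\omega$ gives a \emph{basic certificate} for $\omega$, namely the union of the sets $E(i,x(i))$ over those positions. A test draws $M$ independent strings from $\Omega$, and its certificates are the unions of one basic certificate for each string. There are at most $|\Sigma|^{tM}=g^{O(M)}=n^{O(1)}$ of them, and they can be listed in polynomial time.

If the formula is satisfiable and $\pi$ is a proof that is always accepted, then the set of all triples $(\omega,j,\pi(i(\omega,j)))$ passes every test. So the system is $s$-complete.

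Suppose that the formula is unsatisfiable, and fix $S\subseteq U$ with $|S|\le gs$. Let $\Lambda_i:=\{\sigma:E(i,\sigma)\subseteq S\}$. Then
\[
\sum_{\omega\in\Omega}\sum_{j\in[t]}|\Lambda_{i(\omega,j)}|\le|S|\le gt|\Omega|.
\]
Hence at most a $t/g$ fraction of the strings query a position $i$ with $|\Lambda_i|>g^2$. Form a random proof by choosing the symbol at each position $i$ uniformly and independently from $\Lambda_i$, or arbitrarily if $\Lambda_i$ is empty. If $\omega$ is one of the remaining strings and $S$ contains a basic certificate for $\omega$, then this proof is accepted on $\omega$ with probability at least $g^{-2t}$. By the soundness of the verifier, such strings form at most a $g^{2t}\theta=g^{-2t}\le1/g$ fraction of $\Omega$. Thus $S$ contains a basic certificate for at most a $(t+1)/g\le g^{-1/2}$ fraction of all strings. It passes a test with probability at most $g^{-M/2}\le\frac1{2n}$, so the system is $(gs,\frac1{2n})$-sound.

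Apply Lemma~\ref{lem:houses}, where now $\lambda=O(\log N)$. Choose the largest power of two $P$ with $2\lambda P\le gs$. The construction takes polynomial time and produces $n^{O(1)}$ houses. For large $N$, the two bounds in the lemma satisfy
\[
\frac{4sn}{P}\le\frac{16\lambda n}{g}\le\frac{n}{2^{(\log n)^{1-\gamma}}}
\qquad\text{and}\qquad
6\lambda^2P\le3\lambda gs\le(Ns)^2\le n^{\gamma},
\]
where the first chain uses $\log g=\Theta((\log n)^{1-\gamma/2})$. An algorithm for the two cases would therefore place satisfiability in BPP.
\end{proof}

We remark that both hardness results carry over to proportionality, under their respective assumptions. An agent is \emph{proportional} if her utility is at least her average utility for the $n$ assigned houses. Every envy-free agent is proportional. Now replace each utility $u\in[2m]$ in our instances by $(n+1)^{u}$, which keeps the input size polynomial. An envious agent then values some assigned house more than $n$ times as much as her own, so she is not proportional. The two notions thus coincide on these instances.

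\section{Binary Utilities}

Finally, we show that binary utilities allow us to cross the line $\alpha+\beta=1$. Say that an agent \emph{likes} a house if her utility for it is $1$. Let $\nu\le n$ be the size of a maximum matching between agents and houses that they like.

\begin{theorem}\label{thm:binary}
For binary utilities, there is a polynomial-time algorithm that finds an assignment with at most $2\lceil\sqrt{\nu}\,\rceil k$ envious agents, where $k$ is the minimum possible number. Moreover, $\gap(\alpha,\beta)$ can be solved in polynomial time for binary utilities whenever $\alpha+\beta/2<1$.
\end{theorem}

The proof combines a decomposition in the spirit of \citet{AS22} with an adaptation of the square-root approximation for \textsc{Minimum $p$-Union} by \citet{CDKKR18}.

\begin{proof}
Assume that $\nu\ge1$, since otherwise nobody can be envious. Compute a maximum matching and a minimum vertex cover $A_0\cup H_1$ of the graph of liked pairs, where $A_0\subseteq A$ and $H_1\subseteq H$. Let $A_1:=A\setminus A_0$ and $H_0:=H\setminus H_1$. No agent in $A_1$ likes a house in $H_0$. By K\H{o}nig's theorem, the matching takes $A_0$ into $H_0$ and $H_1$ into $A_1$. Put $r:=n-|H_0|$, so that $r\le|H_1|\le\nu$. For $X\subseteq H_1$, define
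\[
f(X):=|\{a\in A_1:a\text{ likes a house in }X\}|-|X|.
\]
This function is submodular, and the matching shows that it is nonnegative. In particular, $f(X\cup X')\le f(X)+f(X')$.

An optimal assignment uses a set $X^*$ of at least $r$ houses from $H_1$. An agent in $A_1$ who likes a house in $X^*$ is envious unless she holds one, so $f(X^*)\le k$. Conversely, let $X\subseteq H_1$ satisfy $|X|\ge r$. Give the agents in $A_0$ their matched houses, and give the houses in $X$ to their matched agents. Enough houses remain in $H_0$ for all other agents, and exactly $f(X)$ agents are envious. It thus suffices to find such an $X$ with $f(X)\le2\tau k$, where $\tau:=\lceil\sqrt{\nu}\,\rceil$.

We may assume that $k$ is known, as we can try all values and keep the best outcome. Submodular functions can be minimized in polynomial time \citep{GLS81}, so we can find a set $X_0$ minimizing $\tau f(X)-k|X|$. Comparison with the empty set gives $f(X_0)\le k\nu/\tau\le\tau k$. Comparison with $X^*$ gives $-k|X_0|\le\tau k-kr$, and hence $|X_0|\ge r-\tau$ if $k>0$.

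Start with $X=X_0$. While $|X|<r$, find a set $X'\nsubseteq X$ minimizing $f$ and add it to $X$. This takes one submodular minimization for each house in $H_1\setminus X$. Since $X^*$ is a candidate, each step increases $f(X)$ by at most $k$. If $k>0$, there are at most $\tau$ steps, and if $k=0$, the steps cost nothing. The final set therefore satisfies $f(X)\le2\tau k$.

For the second statement, note that extending the maximum matching makes at least $\nu$ agents envy-free. So if $\nu>n^{\beta}$, we can answer YES. Otherwise, on a YES instance the algorithm leaves $O(n^{\alpha+\beta/2})=o(n)$ agents envious. For large $n$, it then makes more than $n^{\beta}$ agents envy-free, which is impossible on a NO instance. Bounded $n$ is handled by enumeration.
\end{proof}

\section{Concluding Remarks}

Assuming that NP has no randomized subexponential-time algorithms, we have found the exponent of the number of agents that can efficiently be made envy-free when all but $n^{\alpha}$ of them can be: it is $1-\alpha$. Three questions are left open.
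\begin{itemize}
\item Is $\gap(\alpha,\beta)$ NP-hard for all $\alpha+\beta>1$, with polynomially many houses? Can one beat Proposition~\ref{prop:groups} by a polynomial factor when $m=O(n)$?
\item What is the largest subpolynomial factor by which the guarantee $n/(k+1)$ can be improved?
\item Where does the boundary between the easy and hard pairs $(\alpha,\beta)$ lie for binary utilities?
\end{itemize}

\end{document}
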